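# Reading Through an Unknown Bias: An Exact Readout Threshold for POMDP OPE under History-Dependent Logging

Claude

*Autonomous unpublished manuscript*

## Abstract

History-dependent logging can make off-policy evaluation exponentially hard in a POMDP with four states. Extra sensor reads are known to remove this barrier on one scalar family whose other kernels are given. We determine when they remove it for all POMDPs.

The reads come from one binary sensor with one unknown bias, shared by all stages and trajectories. The dynamics on $S$ states are unknown and may change arbitrarily at every stage. Both policies may use the full history. Under action overlap and ordinary state coverage, $2S-2$ reads per trajectory give sample complexity polynomial in the horizon, for all but a small fraction of biases, whenever the sensor's response curves are affinely independent. No revealing, belief coverage, mixing, or calibration is assumed.

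Both requirements are exact. With $2S-3$ reads, every sensor needs exponentially many trajectories. With affinely dependent curves, so does reading at every step. The polynomial's degree is logarithmic in the overlap coefficient, which is unavoidable for some sensors. For algebraically independent curves the bound is polynomial in that coefficient too. The degrees depend on the sensor and must grow with $S$.

## 1 Introduction

Off-policy evaluation (OPE) predicts the return of one policy from trajectories logged by another. When the state is observed, it is enough that the logger visits the target's states and tries its actions. When the state is hidden, polynomial guarantees also ask that beliefs span the latent space and that future observations reveal it (Uehara et al., 2023; Zhang and Jiang, 2024, 2025).

Luo et al. (2026) and Jajoo (2026) showed that even these conditions can fail under a history-dependent logger. The target carries a hidden quantity to the end of the episode, while the logger almost always overwrites it. Luo et al. propose adding a noisy read of the state to the log, and they obtain matching rates when the sensor has an unknown bias. Their rates concern one hidden bit, one unknown transition parameter, and a known reset law that calibrates the sensor. We ask whether a few such reads repair OPE when nothing about the dynamics is known.

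Two obstacles appear once there are more than two states. A binary read measures one direction of the state law, and the state moves before the next read. Moreover, for every fixed sensor setting, some dynamics hide a bit from all reads forever. Such dynamics must be tuned to the bias, however. An unknown bias is therefore also what allows one sensor to serve every environment. Making this quantitative is delicate, because the bias is a single number. It is never redrawn, and a long episode can tune different stretches to different guesses of it.

**Table 1.** Relationship to earlier guarantees. Theorem numbers refer to the cited papers.

| Result | Models | Source of state information | Statistical statement |
|---|---|---|---|
| Zhang–Jiang (2025), Thm. 4 | Belief coverage | Every emission matrix has rank $S$ | Polynomial |
| Luo et al., Thm. 1 | Two candidates | Logged future only | $\Omega(4^{H-1})$ |
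| Luo et al., Thm. 5 | One unknown seed parameter | One biased read; known reset law | Matching budget law |
| **This work** | All $S$-state POMDPs with state coverage | One biased binary sensor | **Polynomial in $H$ exactly when** curves are affinely independent and $2S-2$ reads are allowed |

Theorem 1 gives the upper bound. Every long product of transition matrices contains a stretch that is nearly idempotent. There, $S-1$ reads expose whatever information persists, for most biases. Because the number of reads is bounded, the conditioning of this experiment is a rational function of bounded degree in the responses, however long the window is. This extends the guarantee from most biases to almost all of them at polynomial cost. Reversing time shows that $S-1$ earlier reads stand in for belief coverage.

Theorem 2 shows that both groups of reads are needed, and that they must fall on the same trajectory.

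## 2 Setting and sensor assumptions

A POMDP $M$ has horizon $H$, state set $[S]$ with $S\ge2$, and finite action and observation sets $\mathcal A,\mathcal O$. Its initial law $d_1$, transitions $T_h(s'\mid s,a)$, and emissions $\mathbb O_h(o\mid s)$ are unknown. Events occur in the order $S_h\to O_h\to A_h\to S_{h+1}$. The return is a known $[0,1]$-valued function of the observation–action trajectory, and $J_M$ is its mean under the target.

The logger $\pi_b$ and target $\pi_e$ are known and may depend on all earlier observations and actions. We assume, for known $C_A\ge2$ and $C_S\ge1$,

$$
\pi_b(a\mid\text{history})\ge 1/C_A,\qquad 
\mathbb P^{\pi_e}(S_h=s)\le C_S\,\mathbb P^{\pi_b}(S_h=s)\quad\text{for all }a,h,s. \tag{1}
$$

A *sensor* consists of $S$ response curves $\beta\mapsto\mu_\beta(s)\in[0,1]$ on $\beta\in[0,1]$, each real-analytic on an open interval containing $[0,1]$. A read at step $h$ returns $Y_h\sim\operatorname{Ber}(\mu_\beta(S_h))$ with fresh noise. At most one read is allowed per step. As in Luo et al., reads do not affect the process, the policies ignore them, and one unknown $\beta$ governs all trajectories.

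The sensor is *affinely independent* if no $v\ne0$ with $\sum_sv(s)=0$ satisfies $\langle v,\mu_\beta\rangle=0$ for all $\beta$. It is *algebraically independent* if no nonzero polynomial vanishes at every $\mu_\beta$, which is stronger. For distinct scores $\phi(s)$, three examples are:

- The additive response $\phi(s)+\beta/10$ is affinely independent only for $S=2$, the case of a single bit.
- The logistic response $1/(1+e^{-\phi(s)-\beta})$ is always affinely independent, because the curves have distinct poles in $e^{-\beta}$.
- The response $1-\exp(-e^{\phi(s)+\beta})$ is algebraically independent when the numbers $e^{\phi(s)}$ are linearly independent over $\mathbb Q$.

A read rule and estimator are *$(\varepsilon,\delta)$-accurate* on a class $\mathcal M$ if every $M\in\mathcal M$ satisfying (1) has

$$
\int_0^1\mathbb P_{M,\beta}\big(|\widehat J-J_M|>\varepsilon\big)\,d\beta\le\delta. \tag{2}
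$$

Thus the model is worst-case, and the failure probability exceeds $\sqrt\delta$ on at most a $\sqrt\delta$ fraction of biases. For $S\ge3$, some exceptional biases must be allowed (Section 5.2).

Matrices act on column vectors, and $\|\cdot\|_1$ also denotes the induced matrix norm. Vector inequalities and $|x|$ are entrywise. Measure means Lebesgue measure in $\beta$. *Constants* depend only on the sensor.

## 3 The read–stitch construction

The estimator has parameters $\ell\in\mathbb N$, $K\ge1$, and $\Lambda\ge2$. Put $\eta=K^{-2}\Lambda^{-5}$.

Let $B_h(o,a)_{s',s}=T_h(s'\mid s,a)\mathbb O_h(o\mid s)$, with $T_H$ the identity, and let $D=\operatorname{diag}(\mu_\beta)$. For matrices $B_1,\dots,B_t$ and $I\subseteq[t]$, write

$$
B^I=B_tD^{\mathbf 1\{t\in I\}}\cdots B_1D^{\mathbf 1\{1\in I\}},\qquad B=B^\varnothing .
$$

A *word* $u$ lists observations and actions on specified consecutive steps, and $B_u^I$ is the corresponding product.

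Split the horizon into blocks of length $\ell$, the last possibly shorter. Let $p_j$ be the logger's state law at the start of block $j$. Let $\mathcal I_j$ contain the subsets of that block of size at most $S-1$. For block words $w_1,\dots,w_j$, set

$$
x_j=B_{w_j}\cdots B_{w_1}d_1,\qquad q_j=q(w_{1:j})=\|x_j\|_1 .
$$

This prefix has target probability $\pi_e(w_{1:j})q_j$, where $\pi_e(\cdot)$ is the product of its action probabilities.

**Reads.** Let $\mathcal Z$ contain all sets of at most $2S-2$ steps that lie within three consecutive blocks. Each trajectory is read at an independent uniform member of $\mathcal Z$.

**Moments.** A *window* is a word spanning one, two, or three consecutive blocks. For a window $u$ starting at block $j$ and $Z\in\mathcal Z$ within it, define $m(u,Z)=\mathbf 1^\top B_u^Zp_j$ and $m(u)=m(u,\varnothing)$. Then $m(u,Z)$ is the mean of

$$
X(u,Z)=|\mathcal Z|\,\mathbf 1\{Z\text{ is the read set},\ u\text{ is logged}\}\,
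\frac{\prod_{h\in Z}Y_h}{\prod_{h\in u}\pi_b(A_h\mid\text{history})}. \tag{3}
$$

Indeed, given the earlier history and the state entering $u$, the denominator cancels the logger's factors. Let $\widehat m$ be any estimate, with total error $\Delta=\sum_{u,Z}|\widehat m(u,Z)-m(u,Z)|$.

**Stitching.** The estimator simulates target trajectories block by block. After $w_{1:j}$, it draws the next word $w$ with probability proportional to $\pi_e(w\mid w_{1:j})\max\{\widehat q(w_{1:j}w),0\}$. Write $\widehat q_i=\widehat q(w_{1:i})$ and $\widehat q_0=1$.

For prefixes of one or two blocks, $\widehat q=\widehat m$. For $j\ge2$, use a fixed rule to find $\alpha_i\in\mathbb R^{\mathcal I_i}$, $i<j$, such that $\alpha_1$ is the unit vector at $\varnothing$, $\|\alpha_i\|_1\le2K\Lambda\widehat q_{i-1}$, and

$$
\Big|\sum_I\alpha_{i,I}\widehat m(w_iw_{i+1},I\cup J)-\sum_I\alpha_{i-1,I}\widehat m(w_{i-1}w_iw_{i+1},I\cup J)\Big|
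\le20K\Lambda^2\eta\,\widehat q_{i+1} \tag{4}
$$

for $2\le i<j$ and $J\in\mathcal I_{i+1}$. This is a linear program. Set

$$
\widehat q(w_{1:j}w)=\sum_I\alpha_{j-1,I}\,\widehat m(w_{j-1}w_jw,I).
$$

A simulation returns zero if a program is infeasible or all sampling weights vanish. The estimate $\widehat J$ averages the returns of $\lceil2/(\varepsilon^2\delta)\rceil$ simulations.

## 4 Main upper bound

**Theorem 1 (Evaluation through an unknown bias).** *Fix an affinely independent sensor. There is a constant $c$ such that the following holds for all horizons, policies, and $\varepsilon,\delta\in(0,1)$, with $N=2HC_S/(\varepsilon\delta)$. On every finite class $\mathcal M$, at most $2S-2$ reads per trajectory give $(\varepsilon,\delta)$-accuracy from*

$$
n\le N^{c\log C_A}\log(2|\mathcal M|)
$$

*trajectories. If the sensor is algebraically independent, the bound improves to*

$$
n\le(C_AN)^c\log(2|\mathcal M|).
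$$

*On the class of all POMDPs, both bounds hold with $C_A|\mathcal O|$ in place of $C_A$ and without the factor $\log(2|\mathcal M|)$.*

**Corollary 1 (Exact threshold).** *Allow $k$ reads per trajectory from a fixed sensor. OPE over all POMDPs has sample complexity polynomial in $H$, for every fixed $C_A,C_S,|\mathcal O|,\varepsilon,\delta$, if and only if the sensor is affinely independent and $k\ge2S-2$. Otherwise it is exponential in $H$ for some fixed values of these parameters.*

*Proof.* Combine Theorem 1 with Theorem 2(a,b). ∎

The proof rests on a statement about arbitrary products of nonnegative matrices. Let $\mathcal I=\{I\subseteq[\ell]:|I|\le S-1\}$.

**Proposition 1 (Invisible signals die).** *For an affinely independent sensor there is a constant $c'$ with the following property. For every $\Lambda\ge2$, there are $\ell\le c'\log\Lambda$ and $1\le K\le\Lambda^{c'}$ such that, for all nonnegative $S\times S$ matrices $B_1,\dots,B_\ell$,*

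$$
\|Bx\|_1\le K\max_{I\in\mathcal I}|\mathbf 1^\top B^Ix|+\eta\,\mathbf 1^\top B|x|\quad\text{for all }x\in\mathbb R^S \tag{5}
$$

*holds outside a set of biases of measure $1/\Lambda$, where $\eta=K^{-2}\Lambda^{-5}$. For an algebraically independent sensor, $\ell$ can be taken constant.*

It suffices to treat column-stochastic matrices. Set $\omega_{\ell+1}=\mathbf 1$ and $\omega_t=B_t^\top\omega_{t+1}$. Choose stochastic $P_t$ with $P_t\operatorname{diag}(\omega_t)=\operatorname{diag}(\omega_{t+1})B_t$, filling columns with $\omega_t(s)=0$ arbitrarily. Diagonal matrices commute, so $B^I=P^I\operatorname{diag}(\omega_1)$. Also $\|\operatorname{diag}(\omega_1)x\|_1=\mathbf 1^\top B|x|$.

Call a sequence of stochastic matrices a *chain*, and write $Ux=(\mathbf 1^\top P^Ix)_{I\in\mathcal I}$. Sections 4.1 and 4.2 prove the general case of Proposition 1. Appendix C proves the constant-length case.

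### 4.1 Nearly idempotent stretches

Let $\mathcal V$ be the finite-dimensional space of functions $\beta\mapsto F(\mu_\beta)$, where $F$ is a polynomial of degree at most $2S^2$. A standard sublevel estimate (Appendix A) gives a constant $d\ge1$ such that

$$
\operatorname{Leb}\{\beta:|f(\beta)|<t^d\|f\|_\infty\}\le t\qquad(f\in\mathcal V,\ 0<t\le\tfrac12). \tag{6}
$$

**Lemma 1.** *There are constants $\ell_0,K_0$ such that every chain of length $\ell_0$ satisfies*

$$
\|Px\|_1\le K_0\|Ux\|_\infty+\tfrac12\|x\|_1\quad\text{for all }x,
$$

*outside a set of biases of measure $1/5$.*

*Proof.* First let $E$ be a stochastic matrix with $E^2=E$. It equals its own Cesàro limit, so $E=\sum_i\nu_i\chi_i^\top$ (Doob, 1942). Here the $\nu_i$ are the stationary laws of its recurrent classes, and $\chi_i(s)$ is the probability of absorption in class $i$. The $\nu_i$ have disjoint supports, $\sum_i\chi_i=\mathbf 1$, and $\chi_i=1$ on the support of $\nu_i$. With $\lambda_i=\langle\nu_i,\mu_\beta\rangle$, it follows that $ED\nu_i=\lambda_i\nu_i$ and

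$$
\mathbf 1^\top(DE)^jz=\sum_i\lambda_i^j\langle\chi_i,z\rangle\qquad(j\ge0).
$$

For $i\ne i'$, the vector $\nu_i-\nu_{i'}$ has zero sum and norm $2$. Affine independence and compactness bound $\|\lambda_i-\lambda_{i'}\|_\infty$ below by a positive constant. Apply (6) with $t=1/(5S^2)$. Outside measure $1/5$, all gaps $|\lambda_i-\lambda_{i'}|$ are at least a constant $\gamma\in(0,1]$ that does not depend on $E$. Each Lagrange polynomial for the nodes $\lambda_i$ then has coefficients of total absolute value at most $(2/\gamma)^{S-1}$. With $K_0=S(2/\gamma)^{S-1}$,

$$
\|Ez\|_1=\sum_i|\langle\chi_i,z\rangle|\le K_0\max_{0\le j<S}|\mathbf 1^\top(DE)^jz|. \tag{7}
$$

Now put $\xi=1/(2+2SK_0)$ and $P_{a,b}=P_{b-1}\cdots P_a$. Partition the stochastic matrices into finitely many cells of diameter at most $\xi'$. Color each pair $a<b$ in $[\ell_0+1]$ by the cell of $P_{a,b}$. For large $\ell_0$, Ramsey's theorem gives $t_0<\dots<t_S$ with all pairs of one color.

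Then $G=P_{t_0,t_1}$ satisfies $\|G^2-G\|_1\le3\xi'$. By compactness, if $\xi'$ is small enough, all $P_{t_{j-1},t_j}$ are within $\xi$ of one stochastic idempotent $E$. This $E$ does not depend on $\beta$.

Let $z=P_{1,t_0}x$. For $j<S$, the coordinate of $Ux$ at $\{t_1,\dots,t_j\}$ differs from $\mathbf 1^\top(DE)^jz$ by at most $S\xi\|x\|_1$. By (7),

$$
\|Px\|_1\le\|Ez\|_1+\xi\|x\|_1\le K_0\|Ux\|_\infty+(1+SK_0)\xi\|x\|_1 .\qquad∎
$$

### 4.2 From most biases to almost all

Repeating Lemma 1 does not shrink its exceptional set, since every stretch may fail at the same biases. The next lemma does. For $\kappa,\theta>0$, define

$$
Q=\kappa^2U^\top U+\theta^2\mathrm{Id},\qquad f=\tfrac1S\operatorname{tr}\big(P\operatorname{adj}(Q)P^\top\big),\qquad g=\det Q. \tag{8}
$$

Every entry of $U$ has degree at most $S-1$ in $\mu_\beta$. Hence $f,g\in\mathcal V$, *whatever the length of the chain*.

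**Lemma 2.** *(i) If $P^\top P\preceq Q$ on a set of measure greater than $1/2$, then $\|f\|_\infty\le2^d\|g\|_\infty$.*

*(ii) If $\|f\|_\infty\le A\|g\|_\infty$ and $0<t\le1/2$, then outside a set of measure $t$,*

$$
\|Px\|_1\le S\sqrt{At^{-d}}\,\big(\kappa\sqrt{|\mathcal I|}\,\|Ux\|_\infty+\theta\|x\|_1\big)\quad\text{for all }x.
$$

*Proof.* We have $Sf/g=\operatorname{tr}(Q^{-1/2}P^\top PQ^{-1/2})$. In (i), this gives $0\le f\le g$ on the given set. By (6), that set contains a point with $f\ge2^{-d}\|f\|_\infty$.

In (ii), (6) gives $g\ge t^d\|g\|_\infty$ outside measure $t$. There $f\le At^{-d}g$, so $P^\top P\preceq SAt^{-d}Q$. Comparing norms gives the claim. ∎

*Proof of Proposition 1, general case.* Let $\ell=2r\ell_0$ and split the chain into $2r$ pieces. By Markov's inequality, at least $r$ pieces satisfy Lemma 1 on a set of measure at least $3/5$. By stochasticity, the tests of each piece are coordinates of $Ux$, and the other pieces do not increase the norm. On that set,

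$$
\|Px\|_1\le2K_0\|Ux\|_\infty+2^{-r}\|x\|_1 .
$$

Thus $P^\top P\preceq Q$ there, with $\kappa^2=8K_0^2$ and $\theta^2=2S4^{-r}$. Apply Lemma 2 with $t=1/\Lambda$, using $|\mathcal I|\le(\ell+1)^{S-1}$. For a constant $a$, outside measure $1/\Lambda$,

$$
\|Px\|_1\le\Lambda^ar^S\|Ux\|_\infty+\Lambda^a2^{-r}\|x\|_1 .
$$

Take $K=\Lambda^ar^S$ and the least $r\ge1$ with $2^r\ge\Lambda^{3a+5}r^{2S}$. Then $r=O(\log\Lambda)$ and $\Lambda^a2^{-r}\le\eta$. ∎

### 4.3 Earlier reads replace belief coverage

**Lemma 3.** *Take $\ell,K,\eta$ from Proposition 1. Fix nonnegative $B_1,\dots,B_\ell$ and $p\ge0$. Outside a set of measure $1/\Lambda$, every $x$ with $|x|\le p$ has coefficients $\alpha$ such that*

$$
\|\alpha\|_1\le K,\qquad\Big|Bx-\sum_{I\in\mathcal I}\alpha_IB^Ip\Big|\le\eta Bp. \tag{9}
$$

*Proof.* Apply (5) to the sequence $B_{\ell-1}^\top,\dots,B_1^\top,\operatorname{diag}(p)$ and the vector $B_\ell^\top v$. For all $v$,

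$$
\|\operatorname{diag}(p)B^\top v\|_1\le K\max_I|v^\top B^Ip|+\eta|v|^\top Bp .
$$

The left side is the support function of $\{Bx:|x|\le p\}$. The right side is the support function of $\{\sum_I\alpha_IB^Ip+e:\|\alpha\|_1\le K,\ |e|\le\eta Bp\}$. Both sets are compact and convex, so the first lies in the second. ∎

The logger may almost never produce the target's belief. Equation (9) says that weighting logged trajectories by their reads reproduces that belief one block later.

### 4.4 Reduction to moment error

Call a word in a nonfinal block $j$ *bad* if it violates (5), or violates (9) with $p=p_j$. Appendix B proves the following.

**Lemma 4.** *If $\Lambda\ge120H$, the total variation distance between the simulated law and the target law is at most*

$$
\mathbb P^{\pi_e}(\text{some block word is bad})+\frac{3C_S\Delta}{\eta}+\frac{3H^2SC_S}{\Lambda}. \tag{10}
$$

*Proof of Theorem 1.* Take $\Lambda=120H^2SC_S/(\varepsilon\delta)$, with $\ell,K$ from Proposition 1. Neither the target law nor $p_j$ depends on $\beta$. By Fubini's theorem, the first term of (10) integrates to at most $2H/\Lambda$.

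If $\mathbb E\Delta\le\eta/\Lambda$, then (10) has mean at most $\varepsilon\delta/4$ over the bias and the data. It therefore exceeds $\varepsilon/2$ with probability at most $\delta/2$. By Chebyshev's inequality, the simulation average deviates from its mean by more than $\varepsilon/2$ with probability at most $\delta/2$. This gives (2).

It remains to estimate the moments. Since $|\mathcal Z|\le H8^\ell$, every record has $\sum_{u,Z}X(u,Z)\le X_*:=3H^2C_A^{6\ell}$.

For the class of all POMDPs, use empirical means of (3). There are at most $3H^2(2C_A|\mathcal O|)^{3\ell}$ moments, each with expected error at most $X_*/\sqrt n$.

For a finite class, consider the record laws with $M\in\mathcal M$ and $\beta\in\{0,1/n,\dots,1\}$. One is within $O(1/n)$ of the truth in $\ell_1$. Among $F$ candidate laws, the minimum-distance estimate has expected $\ell_1$ error at most three times the best error plus $O(\sqrt{\log(2F)/n})$ (Devroye and Lugosi, 2001, Ch. 6). Use its moments, whose total error is at most $X_*$ times its $\ell_1$ error.

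Thus $n=((C_A|\mathcal O|)^\ell K\Lambda)^{O(1)}$ and $n=(C_A^\ell K\Lambda)^{O(1)}\log(2|\mathcal M|)$ suffice, respectively. Substituting the bounds on $\ell$ and $K$ proves the theorem. ∎

## 5 When reads do not support evaluation

**Theorem 2 (Necessity).** *Let $C_A,H\ge2$. Consider all POMDPs with two actions, two observations, and $C_S=4$. There are a memoryless logger and target for which $(\varepsilon,1/3)$-accuracy has the following requirements, even if $\beta$ is disclosed and reads are chosen adaptively.*

*(a) If the sensor is not affinely independent and $\varepsilon<1/2$, then $n>C_A^{H-1}/5$, even with a read at every step.*

*(b) For any sensor and $\varepsilon=10^{-6}S^{-4}$, a limit of $2S-3$ reads per trajectory forces $n>C_A^{\lfloor H/2\rfloor-1}/10$. Without this limit, $n>C_A^{2S-4}/10$ whenever $H\ge4S$.*

*(c) Some affinely independent sensor with $S=9$ forces $n>C_A^{\log_2(1/\varepsilon)-9}/5$ at $\varepsilon=2^{-H-8}$, even with a read at every step.*

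The second bound in (b) shows that the degree in Theorem 1 must grow with $S$. Part (c) shows that its exponent $\log C_A$ cannot be removed under affine independence alone.

### 5.1 Testing reduction

The actions are *preserve* and *reset*. The logger preserves independently with probability $1/C_A$, and the target always preserves. Observations are zero before step $H$, and the return is $O_H\in\{0,1\}$.

Each construction uses a prior on models that does not depend on $\beta$. For each $\beta$, it gives a prior-preserving involution $M\mapsto M'$ with two properties.

1. We have $|J_M-J_{M'}|>2\varepsilon$ with prior probability at least $17/20$.
2. Outside a set of action sequences of logger probability $\rho$, every permitted record is equally likely under $M$ and $M'$.

Adaptive read decisions contribute the same factors to both likelihoods, so $n$ records have total variation at most $n\rho$. If $n\le1/(5\rho)$, the two failure probabilities of a separated pair sum to at least $4/5$. The prior-averaged failure probability is then at least $\frac{17}{20}\cdot\frac25>\frac13$ for every $\beta$, which contradicts (2) for some model. Hence $n>1/(5\rho)$.

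We also use that a coordinate of a uniform point in the unit ball of $\mathbb R^k$ has density at most $\sqrt k$. Its magnitude is therefore at least $1/(40\sqrt k)$ with probability at least $19/20$.

### 5.2 A linear relation hides a bit

An affine dependence gives laws $\nu_0,\nu_1$ with disjoint supports and $\langle\nu_0,\mu_\beta\rangle=\langle\nu_1,\mu_\beta\rangle$ for all $\beta$. From the support of $\nu_i$, preserve draws a fresh state from $\nu_i$. Reset draws from $(\nu_0+\nu_1)/2$. The terminal observation is the current index $i$.

The two equally likely models start from $\nu_0$ and $\nu_1$. They have values $0$ and $1$, and satisfy (1) with $C_S=4$. Reads are independent of the index process, so a record distinguishes the models only if it has no preterminal reset. Thus $\rho=C_A^{-(H-1)}$, proving (a).

For $S\ge3$ and any single $\beta$, some nonzero vector is orthogonal to both $\mathbf 1$ and $\mu_\beta$. The same construction then defeats that bias. The integral in (2) therefore cannot be replaced by a supremum.

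### 5.3 Both sides of a transition need $S-1$ reads

Let $h_0=\lfloor H/2\rfloor$. Draw $\varphi,\psi$ uniformly from the unit ball of zero-sum vectors. Draw $\Theta$ uniformly from the Frobenius unit ball of matrices with zero row and column sums. The draws are independent.

The initial law is $(\mathbf 1+\varphi)/S$. At step $h_0$, both actions apply $(\mathbf 1\mathbf 1^\top+\Theta)/S$. At other steps, preserve keeps the state and reset makes it uniform. Finally, $\mathbb P(O_H=1\mid s)=(1+\psi(s))/2$. Hence

$$
J_M=\frac12+\frac{\psi^\top\Theta\varphi}{2S^2}.
$$

Target state probabilities are at most $2/S$. After an ordinary step, logger state probabilities are at least $1/(2S)$. Step $h_0$ applies one matrix to both laws, so (1) holds with $C_S=4$.

Choose a unit vector $v$ orthogonal to the entrywise powers $\mathbf 1,\mu_\beta,\dots,\mu_\beta^{S-2}$. Reflect $\Theta$ to $\Theta-2(v^\top\Theta v)vv^\top$. With prior probability at least $17/20$, the value changes by

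$$
S^{-2}\,|v^\top\Theta v|\,|v^\top\varphi|\,|v^\top\psi|\ge\frac1{64000S^4}>2\varepsilon .
$$

Given the actions and read times, a record has likelihood $b^\top(\mathbf 1\mathbf 1^\top+\Theta)a/S$. Here $a(s)$ is the probability of the outcomes through $h_0$ together with $S_{h_0}=s$. The entry $b(s)$ is the probability of the later outcomes given $S_{h_0+1}=s$.

Suppose preterminal resets occur both before and after $h_0$, which fails with probability at most $2C_A^{1-h_0}$. Then $a(s)$ is a constant times one factor $\mu_\beta(s)$ or $1-\mu_\beta(s)$ for each read since the last reset. Likewise, $b(s)$ has one such factor for each read from $h_0+1$ until the next reset.

With at most $2S-3$ reads, one of these polynomials has degree at most $S-2$. Then $b^\top vv^\top a=0$, so we may take $\rho=2C_A^{1-h_0}$.

Without a read limit, both degrees can reach $S-1$ only if the $S-2$ actions on each side of $h_0$ preserve. For $H\ge4S$, we may take $\rho=2C_A^{4-2S}$. This proves (b).

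### 5.4 A nonlinear relation hides a decaying signal

The states are pairs $(i,j)\in\{0,1,2\}^2$. Put $G=\frac12\mathrm{Id}+\frac16\mathbf 1\mathbf 1^\top$ and

$$
\mu_\beta(i,j)=\frac12+\frac{\beta^{\,i+3j}}{12\,G_{ji}} .
$$

The nine monomials are distinct, so this sensor is affinely independent.

Preserve copies the second coordinate into the first, while reset makes the first coordinate uniform. At every step, the second coordinate is drawn from the column of $G$ indexed by the first. Initially the first coordinate has law $(\mathbf 1+\varphi)/3$, with $\varphi$ uniform in the zero-sum unit disc. Let $O_H=\mathbf 1\{i=2\}$. Then $J_M=(1+2^{1-H}\varphi_2)/3$, and (1) holds with $C_S=4$.

Before the first reset, each step acts on the first coordinate by $G$, $G'$, or $G-G'$, where $G'_{ji}=G_{ji}\mu_\beta(i,j)$. These correspond to no read, a read of one, and a read of zero. The vector $v=(\beta,-1-\beta,1)$ satisfies

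$$
\mathbf 1^\top v=0,\qquad Gv=v/2,\qquad G'v=v/4 .
$$

Reflecting $\varphi$ along $v$ therefore changes no record with a preterminal reset, so $\rho=C_A^{-(H-1)}$. Since $\|v\|_2\le\sqrt6$, the value changes by at least $2^{-H}/104>2\varepsilon$ with prior probability at least $19/20$. This proves (c). ∎

## 6 Related work

Luo et al. (2026) is the closest work. The passive read protocol, the shared unknown bias, and the preserve–reset mechanism of our lower bounds come from that paper. Jajoo (2026) gives a related reset construction. The positive results of Zhang and Jiang (2024, 2025) and the value representations of Luo et al. assume a stable decoder. Here the required decoding property is proved for all dynamics.

Additional feedback has also been studied online. Lee et al. (2023) reveal every latent state in hindsight. Guo et al. (2024) draw repeated observations from each visited state, which amounts to a larger emission matrix. Our reads are separated by unknown transitions, and their number does not grow with $H$.

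Generic observation of a dynamical system goes back to Takens (1981). For hidden Markov models with few symbols, identifiability is known for generic parameters (Allman et al., 2009; Huang et al., 2016) and for full-rank stationary transitions (Alexandrovich et al., 2016). Sharan et al. (2017) and Bhaskara et al. (2019) obtain polynomial learning with random or perturbed emissions and sparse, well-conditioned stationary transitions. Proposition 1 uses one random scalar and allows singular, time-varying transitions. Unlike those bounds, it is not polynomial in $S$.

Several tools are borrowed.

- Extracting idempotents by Ramsey's theorem is standard in automata theory; see Simon (1990).
- The interpolation step is the moment argument for binomial mixtures (Blischke, 1964).
- Pairing past and future measurements underlies spectral and proxy methods (Hsu et al., 2012; Tennenholtz et al., 2020).
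- Solving convex programs during sampling to prevent error growth follows Liu and Moitra (2025) and Golowich et al. (2025).

An exponent proportional to $\log C_A$ also appears in Hu and Wager (2023), under a mixing assumption.

## 7 Discussion and conclusion

One uncalibrated binary sensor makes the coverage conditions of fully observed OPE sufficient for polynomial dependence on the horizon. Its response curves must be affinely independent, and some trajectories must be read $2S-2$ times.

For general dynamics, the grouping of reads matters more than their expected number. Reading every trajectory $2S-3$ times leaves the exponential barrier. Reading any fixed positive fraction of trajectories $2S-2$ times removes it.

The constant $c$ comes from Ramsey's theorem and compactness, so the bounds are not practical sample sizes. Its optimal growth with $S$ remains open, as does the case of policies that react to the reads.

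### AI use statement

This paper, including its proofs, was written by an AI model.

### Reproducibility statement

No claim depends on computation. The appendices contain the deferred proofs.

## A The sublevel estimate

We prove (6). By analyticity, a nonzero $f\in\mathcal V$ has a nonvanishing derivative of some order at each point. The set $\{f\in\mathcal V:\|f\|_\infty=1\}\times[0,1]$ is compact. Hence there are $k\ge1$ and $a>0$ with $\max_{0\le j\le k}|f^{(j)}(\beta)|\ge2a$ throughout that set.

These derivatives are uniformly Lipschitz. Thus $[0,1]$ splits into a fixed number of intervals, on each of which some $|f^{(j)}|$ is at least $a$.

If $j\ge1$ and $|f^{(j)}|\ge a$ on an interval, then $\{|f|\le y\}$ has measure at most $C_j(y/a)^{1/j}$ there (Carbery et al., 1999). If $j=0$ and $y<a$, that set is empty. Therefore $\operatorname{Leb}\{|f|\le y\}\le Cy^{1/k}$ for $y<a$. Take $y=t^d$ with $d$ large, using $t\le1/2$ to absorb the constants. ∎

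## B Analysis of stitching

We prove Lemma 4. Assume $\Delta\le\eta$, since otherwise (10) exceeds one.

### B.1 Typical prefixes

Call a window $u$ *accurate* if

$$
\sum_{u',Z}|\widehat m(u',Z)-m(u',Z)|\le\eta\,m(u),
$$

where $u'$ ranges over windows that begin with $u$, including $u$ itself. A prefix $w_{1:j}$ of positive target probability is *typical* if:

1. none of its block words is bad;
2. all its windows are accurate;
3. $x_{i-1}\le\Lambda q_{i-1}p_i$ for $i\le j$;
4. $q_i\|B_{w_k}\cdots B_{w_{i+1}}\|_1\le\Lambda q_k$ for $0\le i<k\le j$.

By state coverage, the target produces a window $u$ with probability at most $C_Sm(u)$. Each moment error enters at most three accuracy sums. Condition 2 therefore fails with probability at most $3C_S\Delta/\eta$.

The target mean of $x_{i-1}/q_{i-1}$ is its state law at the start of block $i$, which is at most $C_Sp_i$. By Markov's inequality, condition 3 fails with probability at most $HSC_S/\Lambda$.

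For fixed $i<k$, condition 4 fails with probability at most

$$
\frac1\Lambda\sum_{w_{1:k}}\pi_e(w_{1:k})\,q_i\sum_s\big(\mathbf 1^\top B_{w_k}\cdots B_{w_{i+1}}\big)_s=\frac S\Lambda .
$$

There are at most $H^2$ such pairs. Condition 4 also implies

$$
q_{i-1}\,m(w_i\cdots w_k)\le\Lambda q_k\quad\text{for every window in the prefix}. \tag{11}
$$

### B.2 Induction along a typical prefix

We show that a typical prefix has $q_i/2\le\widehat q_i\le2q_i$ for $i\le j$. If another block follows, we also show

$$
\sum_w\pi_e(w\mid w_{1:j})\,|\widehat q(w_{1:j}w)-q(w_{1:j}w)|\le\frac{q_j}{2\Lambda}. \tag{12}
$$

Accuracy and $\Delta\le\eta$ give the scale bounds for $i\le2$, and (12) for $j\le1$. Now let $j\ge2$ and assume the scale bounds through $j$. Define

$$
\widehat x_i=\sum_I\alpha_{i,I}B_{w_i}^Ip_i,\qquad e_i=\widehat x_i-B_{w_i}\widehat x_{i-1}.
$$

Note that $\widehat x_1=x_1$. With exact moments, the expression inside (4) is $\mathbf 1^\top B^J_{w_{i+1}}e_i$. The norm constraints give $\|\alpha_i\|_1\le4K\Lambda q_{i-1}$. By accuracy and (11), using estimated moments changes that expression by at most $8K\Lambda^2\eta q_{i+1}$.

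**Feasibility.** By (9) and condition 3, we can choose $\alpha_i$ with

$$
\|\alpha_i\|_1\le K\Lambda q_{i-1},\qquad|\widehat x_i-x_i|\le\eta\Lambda q_{i-1}B_{w_i}p_i .
$$

The prescribed $\alpha_1$ also has these properties. Then (11) gives $\mathbf 1^\top B_{w_{i+1}}|e_i|\le2\Lambda^2\eta q_{i+1}$. Since $0\le B^J\le B$ entrywise, the left side of (4) is at most $10K\Lambda^2\eta q_{i+1}$. The program is feasible.

**Error of any solution.** Every feasible point satisfies

$$
\max_J|\mathbf 1^\top B^J_{w_{i+1}}e_i|\le48K\Lambda^2\eta q_{i+1},\qquad
\mathbf 1^\top B_{w_{i+1}}|e_i|\le8K\Lambda^2q_{i+1}.
$$

The second bound uses $|\widehat x_i|\le\|\alpha_i\|_1B_{w_i}p_i$ and (11). By (5), $\|B_{w_{i+1}}e_i\|_1\le56K^2\Lambda^2\eta q_{i+1}$.

These errors propagate through the true operators, so they add:

$$
B_{w_j}\widehat x_{j-1}-x_j=\sum_{i=2}^{j-1}B_{w_j}\cdots B_{w_{i+1}}e_i .
$$

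By condition 4, this vector has norm at most $56HK^2\Lambda^3\eta q_j$.

**Prediction.** The error $\widehat q(w_{1:j}w)-q(w_{1:j}w)$ equals

$$
\sum_I\alpha_{j-1,I}(\widehat m-m)(w_{j-1}w_jw,I)+\mathbf 1^\top B_w(B_{w_j}\widehat x_{j-1}-x_j).
$$

By accuracy of $w_{j-1}w_j$ and (11), the first terms have total magnitude at most $4K\Lambda^2\eta q_j$. Also, $\sum_w\pi_e(w\mid w_{1:j})\mathbf 1^\top B_w=\mathbf 1^\top$. The left side of (12) is therefore at most $60HK^2\Lambda^3\eta q_j\le q_j/(2\Lambda)$.

If $w_{1:j+1}$ is typical, accuracy of its last three blocks and condition 4 similarly give

$$
|\widehat q_{j+1}-q_{j+1}|\le60HK^2\Lambda^4\eta\,q_{j+1}\le q_{j+1}/2 .
$$

This closes the induction.

### B.3 Coupling

If a nonnegative vector is within $t<1$ of a probability vector in $\ell_1$, its normalization is within $t$ in total variation. By (12), after any typical prefix the two next-block laws can be coupled with failure probability at most $1/(2\Lambda)$. Summing over at most $H$ blocks and adding the bounds of Appendix B.1 gives (10). ∎

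## C Constant windows for algebraically independent sensors

We use four standard facts (Bochnak et al., 1998; van den Dries, 1998).

- Sets defined by polynomial inequalities and real quantifiers are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on a nonempty open set is smooth on some open ball.
- A semialgebraic function of $\theta>0$ is at most $\theta^{-b}$ near zero, for some integer $b\ge1$.

### C.1 Exact observability

In this subsection, $D=\operatorname{diag}(\mu)$ for a free vector $\mu\in\mathbb R^S$. *Generic* means outside the zero set of a nonzero polynomial. The first lemma is a structural observability statement in the spirit of Corfmat and Morse (1976).

**Lemma 5.** *Let $V\subseteq\mathbb R^S$ be a subspace. Let $R:\mathbb R^S\to V$ and $L:V\to\mathbb R^S$ be linear, with $RL=\mathrm{Id}_V$ and $\mathbf 1^\top R=\mathbf 1^\top$. For generic $\mu$, the map $A=RDL$ has no nonzero invariant subspace contained in $\mathbf 1^\perp$.*

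*Proof.* Such a subspace exists exactly when the functionals $\mathbf 1^\top A^j$, $0\le j<\dim V$, are dependent. Their determinant is a polynomial in $\mu$. Suppose it vanishes identically.

Then every $\mu$ has a complex eigenpair $Az=\lambda z$ with $z\ne0$ and $\mathbf 1^\top z=0$. Select it smoothly on an open ball. Shrink the ball so that the nonempty support $T$ of $Lz$ is constant. Let $W\subseteq\mathbf 1^\perp$ be the complex span of the selected vectors $z$.

Differentiating in $\mu(s)$ gives

$$
(Lz)_s\,R_s=(\partial_s\lambda)z-(A-\lambda)\partial_sz,
$$

where $R_s$ is column $s$ of $R$. Hence $\operatorname{span}\{R_s:s\in T\}\subseteq\mathbb Cz+(A-\lambda)W$. The latter space has dimension at most $\dim W$, because $(A-\lambda)z=0$.

But $W=RLW\subseteq\operatorname{span}\{R_s:s\in T\}$. These two spaces are therefore equal, so $R_s\in\mathbf 1^\perp$ for $s\in T$. This contradicts $\mathbf 1^\top R_s=1$. ∎

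**Lemma 6.** *There is $\ell_1=\ell_1(S)$ such that every chain of length $\ell_1$ has $\ker U\subseteq\ker P$ for generic $\mu$.*

*Proof.* By Ramsey's theorem, choose $t_0<\dots<t_S$ such that all $G_{ij}=P_{t_i,t_j}$, $i<j$, have the same rank. The maps $R_i=G_{iS}$, $i<S$, then have a common image $V$.

For $1\le j<S$, the map $R_j$ sends $\operatorname{im}G_{0j}$ bijectively onto $V$. Let $L_j$ be its inverse. Since $\operatorname{im}G_{ij}=\operatorname{im}G_{0j}$ and $R_jG_{ij}=R_i$, we have $G_{ij}=L_jR_i$.

Put $A_i=R_iDL_i$ and $y=P_{1,t_S}x\in V$. For $1\le i_1<\dots<i_k<S$, the coordinate of $Ux$ at $\{t_{i_1},\dots,t_{i_k}\}$ equals $\mathbf 1^\top A_{i_k}\cdots A_{i_1}y$.

Define $W_S=V\cap\mathbf 1^\perp$ and $W_i=W_{i+1}\cap A_i^{-1}W_{i+1}$. Then $Ux=0$ implies $y\in W_1$. For generic $\mu$, Lemma 5 shows that each step lowers the dimension until it is zero. Since $\dim W_S\le S-1$, we get $y=0$ and hence $Px=0$. ∎

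### C.2 A uniform quantitative bound

Assume algebraic independence and fix $\theta>0$. Consider a chain of length $\ell_1$. A nonzero polynomial vanishes at $\mu_\beta$ for only finitely many $\beta\in[0,1]$. At every other bias, Lemma 6 gives $Q\succ P^\top P$ for all large $\kappa$, with $Q$ as in (8).

Some $\kappa$ therefore works on a compact set of measure greater than $1/2$. It also works there for all nearby chains. The space of chains is compact and $Q$ increases with $\kappa$, so one $\kappa$ serves every chain, each with its own set of biases. Lemma 2(i) gives $\|f\|_\infty\le2^d\|g\|_\infty$.

By algebraic independence, $\sup_\beta|F(\mu_\beta)|$ is a norm on polynomials $F$ of degree at most $2S^2$. It is equivalent to the Euclidean coefficient norm $\|F\|_{\rm coef}$. Hence, for a constant $C_0$, each $\theta$ has a $\kappa>0$ with

$$
\|f\|_{\rm coef}\le C_0\|g\|_{\rm coef}\quad\text{for all chains of length }\ell_1 .
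$$

This condition on $(\theta,\kappa)$ is semialgebraic. For small $\theta$, it therefore holds with some $\kappa\le\theta^{-b}$, where $b$ is a constant.

Convert back to the supremum norm and apply Lemma 2(ii) with $t=\theta^{1/d}$. For all sufficiently small $\theta$, every chain of length $\ell_1$ satisfies

$$
\|Px\|_1\le\theta^{-b-1}\|Ux\|_\infty+\theta^{1/3}\|x\|_1
$$

outside measure $\theta^{1/d}$.

Concatenate $r=6b+27$ such pieces. Outside measure $r\theta^{1/d}$,

$$
\|Px\|_1\le K\|Ux\|_\infty+\theta^{2b+9}\|x\|_1,\qquad K=r\theta^{-b-1}.
$$

Take $\theta=\Lambda^{-a}$ for a large constant $a\ge1$. Then $r\theta^{1/d}\le1/\Lambda$ and $\theta\le1/r$, so $\theta^{2b+9}\le K^{-2}\Lambda^{-5}$. The length $\ell=r\ell_1$ does not depend on $\Lambda$. This completes the proof of Proposition 1. ∎
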